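\documentclass{llncs}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\KS}{C}
\DeclareMathOperator{\KExt}{KExt}
\DeclareMathOperator{\Cond}{Cond}
\DeclareMathOperator{\exc}{exc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bits}{\{0,1\}}

\begin{document}

\title{Space-Bounded Kolmogorov Extractors\\ with Small Workspace}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A Kolmogorov extractor turns two complex and almost independent $n$-bit strings into an almost incompressible one. Musatov constructed such functions for the space-bounded complexity $\KS^s$ when $s$ exceeds a polynomial in $n$. His extractor uses more space than the decompressors it defeats. For every $s\ge\log n$ and all $1<\delta<k<n$, subject to the usual constructibility conditions, we give an extractor with $2k$ output bits and workspace $O(s+\min\{k,\delta\log^2n\}+\log^3n)$. It defeats every space bound $t\ge\max\{s,n\}$, including $t=\infty$: if $\KS^s(x),\KS^s(y)>k$ and $\KS^{O(t)}(x,y)>\KS^s(x)+\KS^s(y)-\delta$, then the output has $\KS^t$-complexity at least $2k-\delta-O(\log n)$. The first half of the output is a strong extractor. No hardness assumption is used: the extractor tests candidate outputs with random bits taken from its own input.
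\end{abstract}

\section{Introduction}
Randomness extraction can be studied for probability distributions, where quality is measured by min-entropy, or for individual strings, where it is measured by Kolmogorov complexity. In the second setting we are given two $n$-bit strings of complexity above $k$ that share fewer than $\delta$ bits of information. The task is to compute a long string whose complexity falls short of its length by little more than $\delta$. Functions that do this are called Kolmogorov extractors. They go back to Fortnow et al.~\cite{FHPVW} and are closely related to two-source condensers~\cite{HPV}. Zimand~\cite{Z09,Z10} obtained computable ones for all $\delta<k-O(\log n)$. Their output has length $2k-O(\log n)$, or $k-O(\log n)$ if it must stay complex given either input.

Efficient constructions cover only a part of this range. The condenser of Ben-Aroya et al.~\cite{BCDT}, which builds on~\cite{CZ}, handles polylogarithmic $k$ when $\delta$ is at most a small power of $k$. Li's recent extractor~\cite{Li} handles $k=\Omega(n)$ when $\delta$ is at most a small constant times $n$, and gives output length $2k-O(\delta+\log n)$. For the whole range, Musatov~\cite{M12,M15} transferred Zimand's theorem to space-bounded complexity. His theorem has two restrictions. The space bound $s$ must exceed a polynomial in $n$. Also, the output is shown to be incompressible only in space $s$, which is less than the extractor itself uses. The second restriction is serious: as we shall see, a guarantee of this kind can be met by diagonalization alone.

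We remove both restrictions. Our extractor exists for every $s\ge\log n$, outputs $2k$ bits, and uses workspace
\[
O\bigl(s+\min\{k,\delta\log^2n\}+\log^3n\bigr).
\]
One and the same function works against every space bound $t\ge\max\{s,n\}$ and against unbounded decompressors. As in~\cite{FHPVW,M12}, the dependency involves two space bounds. Here it is $\KS^s(x)+\KS^s(y)-\KS^{O(t)}(x,y)$, so it also counts the bits by which the inputs become more compressible when the space grows. The case $t=s$ contains Musatov's theorem. At the other end, if $s$ and $\delta$ are polylogarithmic, then so is the workspace, even when the output has length $\Omega(n)$ and is measured by plain complexity. The explicit constructions of~\cite{BCDT,Li} are incomparable with ours: within their ranges they run in polynomial time and do not need the inputs to have nearly shortest programs that run in small space.

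The difficulty is that a machine with so little memory can neither search for a shortest program of its input nor store one. Our machine lists polynomially many candidate outputs and estimates how often each of them arises from a random program. The random programs are extracted from the input. These estimates are reliable only for program lengths up to the complexity of the input, which the machine does not know, and we give a selection rule that works without this knowledge.

Several ideas come from earlier work. Goldreich and Wigderson~\cite{GW02} used the input of an algorithm as its source of random bits. Trevisan and Vadhan~\cite{TV} studied deterministic extractors that have more resources than the sampler of their source. Extraction from one string with advice appears in~\cite{BFNV,FHPVW} and, for circuit complexity, in~\cite{BS}. The small-space sources of~\cite{KRVZ} read their random bits once, whereas our decompressors may reread their programs. Our auxiliary lemmas adapt known constructions, which are credited where they are used. We include their proofs because we need bounds on their workspace.

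Section~\ref{pre} fixes the model and collects the standard tools. Section~\ref{main} states the theorems, explains the idea and gives the proofs.

\section{Preliminaries}\label{pre}
We write $\log n$ for $\lceil\log_2n\rceil$. All statements are made for sufficiently large $n$.

\subsection{Kolmogorov complexity}
Our machines have two-way read-only input tapes, a write-only output tape and a work tape. Only the work tape counts as space. For a machine $\V$, let $\KS^s_\V(x\mid y)$ be the least length of a program $p$ such that $\V(p,y)$ halts with output $x$ within space $s$. We fix a universal machine $\U$, so that for each $\V$ there is a constant $c$ with
\[
\KS_\U^{cs}(x\mid y)\le\KS^s_\V(x\mid y)+c\qquad(s\ge1).
\]
The subscript $\U$ and an empty condition are omitted. The case $s=\infty$ is plain complexity. For $x,y\in\bits^n$ we put $\KS^s(x,y)=\KS^s(xy)$.

If $s\ge\log n$, then $\KS^s(x)\le2n$ for all $x\in\bits^n$. Moreover, a computation with space $s$ on inputs of length $O(n)$ can be tested for termination in space $O(s)$ by counting steps. We compose algorithms in the usual way, recomputing a bit of an intermediate string whenever it is needed.

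\subsection{Extractors and hashing}
A random variable has min-entropy at least $l$ if none of its values has probability above $2^{-l}$. A family $g_\sigma\colon\bits^n\to\bits^m$ is a \emph{strong $(l,\eps)$-extractor} if, for each such variable $X$ and an independent uniform seed $\sigma$, the pair $(\sigma,g_\sigma(X))$ is within statistical distance $\eps$ of uniform. We use the leftover hash lemma~\cite{ILL,SZ} in the following form. If
\[
\Pr_\sigma[g_\sigma(x)=g_\sigma(x')]\le2^{-m}+2^{-l}\quad\text{for all }x\ne x',
\]
then $g$ is a strong $(l,2^{(m-l)/2})$-extractor. Multiplication by a random Toeplitz matrix over $\F_2$ satisfies this condition.

For a set $A$, a function $g$ and an integer $\Gamma$, define the \emph{excess}
\[
\exc_\Gamma(A,g)=\sum_z\max\{0,\ |A\cap g^{-1}(z)|-\Gamma\}.
\]
This is the least number of elements to be deleted from $A$ so that every fibre of $g$ retains at most $\Gamma$ of them.

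\subsection{Small-bias strings and expander walks}
A random string is \emph{$\eps$-biased} if every nonempty parity of its bits, written as $\pm1$, has expectation at most $\eps$ in absolute value. For uniform $\alpha,\beta\in\F_{2^f}$, the string of inner products $\langle\beta,\alpha^i\rangle$, $0\le i<N$, is $N2^{-f}$-biased~\cite{AGHP}. Thus a seed of length $O(\log(N/\eps))$ suffices, and each bit is computable in that much space. A representation of $\F_{2^f}$ and a generator of its multiplicative group can be found in space $O(f)$ by exhaustive search.

The Margulis--Gabber--Galil graph on $\mathbb Z_M^2$ is $8$-regular, its neighbours are computable in space $O(\log M)$, and its nontrivial eigenvalues are at most $5\sqrt2$ in absolute value. Consequently, a random walk with $r$ steps and a uniform start stays inside a given set of density at most $1/100$ with probability at most $(5\sqrt2/8+1/100)^r\le0.9^r$. See~\cite[Theorems 3.6 and 8.2]{HLW}.

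\subsection{A polynomial condenser}
For $x\in\bits^n$ let $P_x(X)=\sum_{i=1}^nx_iX^{i-1}$. Let $q=2^f>n+1$, let $\zeta$ generate $\F_q^*$, and let $1\le j\le n$. For $\alpha\in\F_q$ put
\[
\Cond(x,\alpha)=\bigl(P_x(\alpha),P_x(\zeta\alpha),\dots,P_x(\zeta^{j-1}\alpha)\bigr).
\]
This is a string of $jf$ bits, each computable in space $O(f)$. The next lemma is a form of the Reed--Solomon condenser of Guruswami, Umans and Vadhan~\cite{GUV}.

\begin{lemma}\label{cond}
Let $\Delta\le q$ be a positive integer and let $T\subset\F_q^j$ satisfy $|T|<\Delta^j$. Fewer than $q^j$ strings $x$ have $\Cond(x,\alpha)\in T$ for at least $n\Delta j$ values of $\alpha$.
\end{lemma}
\begin{proof}
Take a nonzero polynomial $Q$ in $j$ variables, of degree less than $\Delta$ in each, that vanishes on $T$. For $x$ as in the statement, $Q(P_x(X),\dots,P_x(\zeta^{j-1}X))$ has more roots than its degree and is therefore zero. The polynomial $X^{q-1}-\zeta$ is irreducible over $\F_q$, and modulo it we have $P_x(\zeta^iX)\equiv P_x(X)^{q^i}$. Hence $P_x$ is a root of $Q(Z,Z^q,\dots,Z^{q^{j-1}})$ in the field $\F_q[X]/(X^{q-1}-\zeta)$. This polynomial in $Z$ is nonzero and has degree less than $q^j$. Distinct strings give distinct roots.\qed
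\end{proof}

\section{Main result}\label{main}
\subsection{Overview}
We separate the space bound for the inputs from the one for the output.

\begin{definition}
A function $\KExt\colon\bits^n\times\bits^n\to\bits^m$ is a \emph{$(k,\delta)$-extractor from space $s$ to space $t$}, with constants $\mu$ and $c$, if the conditions
\begin{equation}\label{hyp}
\KS^s(x)>k,\qquad\KS^s(y)>k,\qquad\KS^{\mu t}(x,y)>\KS^s(x)+\KS^s(y)-\delta
\end{equation}
imply $\KS^t(\KExt(x,y))>m-\delta-c\log n$. It is \emph{strong} if they also imply the same bound for $\KS^t(\KExt(x,y)\mid x)$ and $\KS^t(\KExt(x,y)\mid y)$.
\end{definition}

Musatov's notion is the case $t=s$, with $\KExt$ computable in space $O(s)$. In these terms his result reads as follows.

\begin{theorem}[\cite{M12}]\label{old}
For some polynomial $p$ the following holds. Let $s>p(n)$ be space-constructible, and let $1<k<n$ and $1<\delta<k-O(\log n)$ be computable in space $s$. Then one can compute in space $O(s)$ a $(k,\delta)$-extractor from space $s$ to space $s$ with $m=2k-O(\log n)$, and a strong one with $m=k-O(\log n)$.
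\end{theorem}

The case $t=s$ has a shortcut. Let $Z(x,y)$ be the first string $z\in\bits^{2k}$ such that $\KS^s(z)\ge2k-2$ and the first half $z'$ of $z$ satisfies
\begin{equation}\label{diag}
\KS^s(z'),\ \KS^s(z'\mid x),\ \KS^s(z'\mid y)\ \ge\ k-2.
\end{equation}
Each of the four requirements excludes less than a quarter of all $z$. So $Z(x,y)$ exists, and for $s\ge\log n$ it can be found in space $O(s+k)$. This already proves Theorem~\ref{old}, without using~\eqref{hyp}. But $Z$ extracts nothing: it succeeds even on $x=y=0^n$, where its output has plain complexity $O(\log n)$. For this reason we ask for a guarantee that survives when $t$ is larger than the workspace of the extractor.

\begin{theorem}\label{thm}
Let $s(n)\ge\log n$ be space-constructible, and let the integers $1<\delta(n)<k(n)<n$ be computable in space $O(s)$. There are a function $\KExt\colon\bits^n\times\bits^n\to\bits^{2k}$ and constants $\mu,c$, independent of $n$ and $t$, such that:
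\begin{enumerate}
\item[(a)] $\KExt$ is computable in space $O(s+\min\{k,\delta\log^2n\}+\log^3n)$;
\item[(b)] for every $t$ with $\max\{s,n\}\le t\le\infty$, it is a $(k,\delta)$-extractor from space $s$ to space $t$, and its first $k$ bits form a strong one;
\item[(c)] if $s\ge k$, the conclusion of (b) holds for $t=s$ as well.
\end{enumerate}
\end{theorem}

In particular, this function meets the requirements of Theorem~\ref{old} whenever $s\ge k+\log^3n$. The substance of the theorem is in (a) and (b). For $s\ge n$, item (c) is a case of (b), and for $s<n$ we obtain it by falling back on $Z$. We make no claim for $s<t<n$.

The main ingredient concerns a single string. Let
\[
B_L=\{x\in\bits^n\mid\KS^s(x)\le L\}.
\]
We construct one function that is balanced on all these sets, although $L$ may be far larger than its workspace.

\begin{theorem}\label{one}
Let $s(n)\ge\log n$ be space-constructible and let $1\le k(n)\le n$ be computable in space $O(s)$. There is a function $F\colon\bits^n\to\bits^k$, computable in space $O(s+k+\log^3n)$, such that for all $L\ge k$ and all $z$,
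\begin{equation}\label{bal}
|\{x\in B_L\mid F(x)=z\}|\le2^{L-k+64\log n}.
\end{equation}
Consequently, for some constant $\mu$, if $\KS^s(x)\ge k$ and $\max\{s,n\}\le t\le\infty$, then
\[
\KS^t(F(x))\ge k-\bigl(\KS^s(x)-\KS^{\mu t}(x)\bigr)-O(\log n).
\]
\end{theorem}

No computable function extracts plain complexity from every complex string~\cite[Sect.~3.1]{Z11}. Theorem~\ref{one} bounds the loss by the difference $\KS^s(x)-\KS^{\mu t}(x)$, a space version of computational depth~\cite{AFMV}.

\subsection{Proof idea}
Suppose first that $s\ge n$. Then we can find a shortest space-$s$ program for $x$ and let $F(x)$ be its first $k$ bits. This gives~\eqref{bal} at once. It is the familiar observation that shortest programs are incompressible~\cite[Sect.~3.1]{Z11}. With less space we can still do this when $x$ has a program of length $O(k+\log n)$.

For the other strings we use a list $\Lambda(x)$ of polynomially many $k$-bit candidates. Call a value \emph{heavy at level $L$} if it occurs too often in the list of the string printed by a random $L$-bit program. Few values are heavy at any level, so almost every $x$ has a candidate that is never heavy. To get~\eqref{bal} it is enough to output a candidate that is not heavy at level $\KS^s(x)$.

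Given $F$, the pair $(F(x)\oplus F(y),F(y))$ is the required extractor, with workspace $O(s+k+\log^3n)$. When $\delta$ is much smaller than $k$, we take only $O((\delta+\log n)\log^2n)$ bits from each input in this way and use them as a seed for hashing the other input.

\subsection{Derandomization plan}
Heaviness at level $L$ can be tested by sampling programs. However, the decompressor may reread a sampled program, and we have no room to store $L$ random bits. We therefore compute the bits of the samples from $x$ on demand. The resulting test gives wrong answers for at most $2^{L-k}$ strings $x$. This is few enough to be absorbed in~\eqref{bal} for all levels up to $\KS^s(x)$. Above that level the answers may be arbitrary, and we do not know where the boundary lies.

We select the candidate that passes \emph{the longest initial run of tests}. Some candidate passes all the tests up to level $\KS^s(x)$. Hence the winner does too, whatever the later tests report.

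The list is built in Sect.~\ref{s:list} and the samples in Sect.~\ref{s:sample}. Section~\ref{s:select} proves Theorem~\ref{one}. Section~\ref{s:hash} supplies the hash functions, and Sect.~\ref{s:end} proves Theorem~\ref{thm}.

\subsection{A short list of candidates}\label{s:list}
\begin{lemma}\label{list}
For $1\le k\le n$ there are an integer $w=O(k+\log n)$ and nonempty lists $\Lambda(x)$, $x\in\bits^n$, of at most $R=2^{62\log n}$ strings of length $k$, with the following properties. The list $\Lambda(x)$ can be enumerated in space $O(k+\log n)$. For every $H\subset\bits^k$ of density at most $1/100$, fewer than $2^w$ strings $x$ have $\Lambda(x)\subset H$.
\end{lemma}
\begin{proof}
Let $k'$ be $k$ rounded up to an even number. Put $f=60\log n$, $q=2^f$ and $\Delta=2^{58\log n}$. Let $j$ be the least integer for which $w=jf\ge4k'+8$. Then $j\le n$ and $n\Delta j\le q$.

Read a $w$-bit string as a walk in the expander on $\bits^{k'}$: a starting vertex, followed by $r=\lfloor(w-k')/3\rfloor\ge w/4$ steps. The list $\Lambda(x)$ consists of the $k$-bit prefixes of all vertices on the walks $\Cond(x,\alpha)$, $\alpha\in\F_q$. It has $q(r+1)\le R$ entries and is enumerable in the stated space.

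Let $T$ be the set of $w$-bit strings for which all these prefixes lie in $H$. Then
\[
|T|\le0.9^{w/4}\,2^w<2^{29w/30}=\Delta^j.
\]
If $\Lambda(x)\subset H$, then $\Cond(x,\alpha)\in T$ for all $q$ values of $\alpha$, and Lemma~\ref{cond} applies.\qed
\end{proof}

\subsection{Sampling programs from the input}\label{s:sample}
We need an extractor that loses almost no entropy. The next lemma is a counting form of Trevisan's extractor~\cite{T}, as improved by Raz, Reingold and Vadhan~\cite{RRV}. The use of polynomials for their weak designs follows Hartman and Raz~\cite{HR}.

\begin{lemma}\label{trev}
For $1\le M\le2n$ there is a map $G\colon\bits^n\times\bits^{O(\log^3n)}\to\bits^M$, each bit of which is computable in space $O(\log n)$, such that for every $\varphi\colon\bits^M\to[0,1]$ at most $2^{M+4\log n}$ strings $x$ satisfy
\begin{equation}\label{dev}
\E_\sigma\,\varphi(G(x,\sigma))\ge\E\varphi+1/4.
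\end{equation}
\end{lemma}
\begin{proof}
\emph{The code.} Put $\eta=1/(8n)$, take the least $f$ with $2^f\ge2n/\eta^2$, and let $\ell=2f$. Define $e_x\colon\bits^\ell\to\bits$ by $e_x(\alpha,\beta)=\langle\beta,P_x(\alpha)\rangle$, where $\alpha,\beta\in\F_{2^f}$. For $x\ne x'$, the correlation of $(-1)^{e_x}$ and $(-1)^{e_{x'}}$ equals $\Pr_\alpha[P_x(\alpha)=P_{x'}(\alpha)]\le\eta^2/2$. Suppose that $J$ strings $x$ satisfy $\E[(-1)^{e_x}\psi]\ge\eta$ for one function $\psi\colon\bits^\ell\to[-1,1]$. The Cauchy--Schwarz inequality gives $\eta^2J^2\le J+J^2\eta^2/2$, so $J\le2/\eta^2$.

\emph{The design.} We construct sets $S_1,\dots,S_M$ of size $\ell$ such that
\begin{equation}\label{design}
\sum_{i'<i}2^{|S_i\cap S_{i'}|}\le M\qquad\text{for every }i.
\end{equation}
Let $K$ be a field of characteristic two with $2\ell\le|K|<4\ell$, and fix $\ell$ points in it. Write a power of two $N$ as $N'|K|^a$ with $1\le N'<|K|$. Consider the $N$ polynomials of degree at most $a$ whose coefficient of $X^a$ is among the first $N'$ elements of $K$. Their graphs over the fixed points form a \emph{block} of $N$ sets. Two of these polynomials agree in at most $a$ points. On a set $I$ of at most $a$ points, exactly $N|K|^{-|I|}$ of them agree with a given one. Counting the subsets of each intersection, we get for every set $S$ of the block
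\[
\sum_{S'\ne S}2^{|S\cap S'|}\le N(1+1/|K|)^\ell\le2N.
\]
Now divide the indices into consecutive blocks on disjoint universes. While $r\ge2$ indices remain, the size of the next block is the largest power of two not exceeding $r/2$. The last index forms its own block. For an index in a block started when $r$ indices remained, the earlier blocks contribute $M-r$ to~\eqref{design}, and its own block contributes at most $r$. Each block takes more than a quarter of the remaining indices. So there are $O(\log n)$ blocks, and the universe has size $O(\log^3n)$.

Let the $i$-th bit of $G(x,\sigma)$ be $G_i=e_x(\sigma|_{S_i})$. It is computable in space $O(\log n)$.

\emph{The count.} Let $\varphi_i(u_1,\dots,u_i)$ be the average of $\varphi$ over the remaining coordinates. Then $\varphi_i-\varphi_{i-1}=(-1)^{u_i}\gamma_i(u_1,\dots,u_{i-1})$, where $|\gamma_i|\le1$ and $\gamma_i$ depends only on $\varphi$ and $i$. If $x$ satisfies~\eqref{dev}, then for some $i$,
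\[
\E_\sigma\bigl[(-1)^{G_i}\gamma_i(G_1,\dots,G_{i-1})\bigr]\ge\frac1{4M}\ge\eta.
\]
Fix the bits of $\sigma$ outside $S_i$ so that this inequality is preserved. Each $G_{i'}$ with $i'<i$ is now given by a table of $2^{|S_i\cap S_{i'}|}$ bits. So $(-1)^{e_x}$ has correlation at least $\eta$ with a function $\psi$ determined by $i$ and these tables. By~\eqref{design} there are at most $M2^M$ such functions. The number of strings $x$ is therefore at most $M2^M\cdot2/\eta^2\le256n^32^M\le2^{M+4\log n}$.\qed
\end{proof}

We also need accuracy $2^{-k}$. As in the sampler of~\cite{GW97}, we obtain it by averaging over a neighbourhood of each sample.

\begin{lemma}\label{sample}
Let $k\ge1$ and $k+4\log n<L\le2n$. There are strings $p_L(x,\sigma,\rho)\in\bits^L$, indexed by $x\in\bits^n$ and by $\sigma,\rho$ of length $O(k+\log^3n)$, whose bits are computable in space $O(k+\log n)$ and which have the following property. Let $T_z\subset\bits^L$, $z\in\bits^k$, be any sets, with densities $\pi(z)$. Then for all but at most $2^{L-k}$ strings $x$, more than half of the values of $\sigma$ satisfy
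\begin{equation}\label{acc}
\bigl|\Pr_\rho[p_L(x,\sigma,\rho)\in T_z]-\pi(z)\bigr|\le2^{-k}\qquad\text{for all }z.
\end{equation}
\end{lemma}
\begin{proof}
Let $e(\rho)\in\bits^L$ be $\eps$-biased with $\eps=2^{-2k-1}$. The function $p\mapsto\Pr_\rho[p\oplus e(\rho)\in T_z]$ has mean $\pi(z)$. Its nontrivial Fourier coefficients are those of the indicator of $T_z$, multiplied by numbers of absolute value at most $\eps$. So its variance is at most $\eps^2$. Call $p$ \emph{inaccurate} if for some $z$ this function differs from $\pi(z)$ by more than $2^{-k}$ at $p$. By Chebyshev's inequality, the inaccurate strings have density at most $2^k\eps^22^{2k}\le1/4$.

Take $G$ from Lemma~\ref{trev} with $M=L-k-4\log n$. Let $\sigma$ consist of a seed $\sigma'$ for $G$ and a string $\tau$ of length $L-M$. Put
\[
p_L(x,\sigma,\rho)=\bigl(G(x,\sigma')\,\tau\bigr)\oplus e(\rho).
\]
Apply Lemma~\ref{trev} to $\varphi(u)=\Pr_\tau[u\tau\text{ is inaccurate}]$. For all but at most $2^{L-k}$ strings $x$, the string $G(x,\sigma')\tau$ is inaccurate with probability less than $1/2$.\qed
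\end{proof}

\subsection{Selecting a candidate}\label{s:select}
We now prove Theorem~\ref{one}. For $|p|\le2n$, let $D(p)$ be the output of $\U$ on $p$ if it halts within space $s$ and prints $n$ bits. Otherwise let $D(p)=0^n$. Given access to the bits of $p$, any bit of $D(p)$ is computable in space $O(s)$. The \emph{level} of $x$ is the least length of a $p$ with $D(p)=x$. It is at most $\KS^s(x)$.

Take $\Lambda$, $R$ and $w$ from Lemma~\ref{list}, and put
\[
L_0=k+w+4\log n=O(k+\log n),\qquad\theta=200nR\,2^{-k}.
\]
For $L_0<L\le2n$ let
\[
T_{L,z}=\{p\in\bits^L\mid z\in\Lambda(D(p))\},
\]
and let $\pi_L(z)$ be the density of this set. These sets do not depend on the input $x$. On input $x$, we say that $z$ \emph{passes test $L$} if
\[
\Pr_\rho[p_L(x,\sigma,\rho)\in T_{L,z}]\le2\theta\quad\text{for more than half of the values of }\sigma.
\]

The value $F(x)$ is defined as follows.
\begin{enumerate}
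\item If the level of $x$ is at most $L_0$, take the first shortest $p$ with $D(p)=x$. Output its first $k$ bits, padded with zeros if necessary.
\item Otherwise give each $z\in\Lambda(x)$ a score: the largest $L\in[L_0,2n]$ such that $z$ passes all the tests $L_0+1,\dots,L$. Output the first candidate with the highest score.
\end{enumerate}

\paragraph{Space.}
Step~1 searches through programs of length at most $L_0$. Step~2 stores a constant number of candidates and levels, the seeds $\sigma$ and $\rho$, and counters of the same length as the seeds. To decide membership in $T_{L,z}$ it enumerates $\Lambda(D(p))$. The bits of $D(p)$ are recomputed from those of $p$, and the bits of $p$ are recomputed from $x$, $\sigma$ and $\rho$. The nesting has constant depth, so the total space is $O(s+k+\log^3n)$.

\paragraph{Balance.}
Fix $z$ and a level $l$. We count the strings $x$ of level exactly $l$ with $F(x)=z$. If $l\le L_0$, there are at most $2^{\max\{l-k,0\}}$ of them, since $z$ determines the first $\min\{l,k\}$ bits of the program.

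Let $l>L_0$. Denote by $H$ the set of all $z'$ such that $\pi_L(z')>\theta$ for some $L$ with $L_0<L\le2n$. For each $L$ we have $\sum_{z'}\pi_L(z')\le R$. Hence $|H|\le2nR/\theta=2^k/100$. Call $x$ \emph{exceptional} if $\Lambda(x)\subset H$, or if for some $L$ with $L_0<L\le l$ it is one of the strings excluded by Lemma~\ref{sample} for the sets $T_{L,z'}$, $z'\in\bits^k$. The number of exceptional strings is at most
\[
2^w+\sum_{L_0<L\le l}2^{L-k}\le3\cdot2^{l-k}.
\]

Suppose that some non-exceptional $x$ of level $l$ has $F(x)=z$. Its list contains a candidate outside $H$. By~\eqref{acc} and the inequality $2^{-k}\le\theta$, this candidate passes all tests up to $l$. The score of $z$ is at least as high, so $z$ passes test $l$. Two majorities intersect, so some $\sigma$ both satisfies~\eqref{acc} at level $l$ and gives $z$ an estimate of at most $2\theta$. Therefore $\pi_l(z)\le3\theta$.

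Every string of level $l$ that is mapped to $z$ has $z$ in its list, and so equals $D(p)$ for some $p\in T_{l,z}$. Under our supposition there are thus at most $3\theta2^l$ such strings. If the supposition fails, all of them are exceptional. In both cases their number is at most $600nR\,2^{l-k}$.

Summing over all levels $l\le L$, where $L\ge k$, we get
\[
|\{x\in B_L\mid F(x)=z\}|\le(k+1)+1200nR\,2^{L-k}\le2^{L-k+64\log n}.
\]
This proves~\eqref{bal}.

For the last assertion let $L=\KS^s(x)$. The string $x$ is determined by $n$, $L$, a space-$t$ program for $F(x)$, and the rank of $x$ in the set in~\eqref{bal}. Since $t\ge\max\{s,n\}$, a decoder with space $O(t)$ can go through all $n$-bit strings and all programs of length at most $L$, and so find the element of a given rank. Hence $\KS^{\mu t}(x)\le\KS^t(F(x))+L-k+O(\log n)$. Theorem~\ref{one} is proved.

\begin{remark}
For $k\le n/2$, the term $k$ in this space bound cannot be avoided by an algorithm that, like ours, uses $D$ as a black box and is balanced for every $D$. Suppose it makes at most $Q$ queries per input. Run it with $D\equiv0^n$ and choose $\lfloor2^k/(Q+1)\rfloor$ inputs with the same output. They leave at least as many $k$-bit programs unqueried. Redefine $D$ so that these programs print the chosen inputs. The outputs on these inputs do not change, so balance at level $k$ forces $Q+1\ge2^{k-O(\log n)}$. This requires space $\Omega(k)-O(\log n)$. The next two subsections use the second input to get below this bound.
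\end{remark}

\subsection{Hashing without loss of length}\label{s:hash}
We need to hash a set of size $2^m$ to $m$ bits, with a short seed, so that almost all elements lie in small fibres. The idea of allowing bounded fibres in order to avoid entropy loss appears in Dodis, Pietrzak and Wichs~\cite{DPW}. We extract a constant fraction of the remaining bits at each step, as in~\cite{WZ}. For small sets we use the moment argument of Celis et al.~\cite{CRSW}, and for large ones block-source extraction~\cite{NZ,SZ}.

\begin{lemma}\label{step}
Let $\log n\le\lambda\le2n$ and $16\log n\le l\le n$ be integers. There is a family $g_\sigma\colon\bits^n\to\bits^m$ with $l/9\le m\le l/4$ and seed length $O(\lambda\log n)$, whose output bits are computable in space $O(\lambda\log n)$, such that
\[
\E_\sigma\exc_{2^{l-m+1}}(A,g_\sigma)\le n2^{l-\lambda}\qquad\text{whenever }|A|\le2^l.
\]
\end{lemma}
\begin{proof}
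Put $\eps=2^{-\lambda}$. The excess is monotone in $A$, so assume $|A|=2^l$.

\emph{Case $l<768\lambda$.} Let $m=\lfloor l/4\rfloor$, and let $r$ be the least even integer with $lr/8\ge\lambda+l+1$. Then $lr=O(\lambda)$ and $r\le n^2\le2^{l/8}$. Choose $\alpha$ uniformly in the field of size $2^{2l+\lambda+\log n}$. The map $x\mapsto P_x(\alpha)$ is injective on $A$ except with probability $\eps$. Independently choose a $2^{-lr}$-biased string that has one $m$-bit block for each field element. Let $g_\sigma(x)$ be the block indexed by $P_x(\alpha)$. The seed length and the space are $O(\lambda)$.

Fix an $\alpha$ for which the map is injective, and a value $z$. Let $\xi_x$ be the indicator of $g_\sigma(x)=z$ minus $2^{-m}$. It is a linear combination of parities whose coefficients have absolute values summing to at most $1$. So $\E(\sum_{x\in A}\xi_x)^r$ differs by at most $2^{lr}2^{-lr}=1$ from its value for a uniform string. For a uniform string, a product of $r$ variables $\xi_x$ has zero mean unless each of its indices occurs at least twice. There are at most $(r2^{l/2})^r$ such products, each bounded by $1$.

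If the fibre of $z$ has more than $2^{l-m+1}$ elements, then $\sum_x\xi_x>2^{3l/4}$. By Markov's inequality, this has probability at most
\[
2(r2^{-l/4})^r\le2^{1-lr/8}\le\eps2^{-l}.
\]
Summing over $z$, we see that the excess is zero except with probability $2\eps$. Its mean is thus at most $2\eps2^l$.

\emph{Case $l\ge768\lambda$.} Put $f=12\lambda$ and define
\[
m_0=8f,\qquad w_i=f\lfloor m_i/(2f)\rfloor,\qquad m_{i+1}=m_i+w_i/4.
\]
Then $w_i\ge4f$ and $\frac{17}{16}m_i\le m_{i+1}\le\frac98m_i$. As long as $8m_i\le l$, we construct a strong $(8m_i,(4i+1)\eps)$-extractor $g^i$ with $m_i$ output bits.

Let $g^0$ output the first $m_0$ bits of $\beta P_x(\alpha)$, where $\alpha,\beta$ are uniform in the field of size $2^{8m_0+\log n}$. The collision probability is at most $2^{-m_0}+2^{-8m_0}$, so the leftover hash lemma applies.

For the inductive step write $w=w_i$, and use $\Cond$ with $q=2^f$ and $j=w/f$. Define
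\[
g^{i+1}_{\sigma,\alpha}(x)=\bigl(u,\ M_u\Cond(x,\alpha)\bigr),\qquad u=g^i_\sigma(x),
\]
where $M_u$ is the $(w/4)\times w$ Toeplitz matrix specified by the first $5w/4-1\le m_i$ bits of $u$. Let $X$ have min-entropy at least $8m_{i+1}=8m_i+2w$, and let $Y=\Cond(X,\alpha)$. We make two observations.

First, for each $\alpha$, the values of $Y$ with probability below $2^{-2w}$ have total probability at most $2^{-w}\le\eps$. Conditioned on any other value, $X$ has min-entropy at least $8m_i$. So $(\alpha,Y,\sigma,g^i_\sigma(X))$ is within $(4i+2)\eps$ of $(\alpha,Y,\sigma,U)$, where $U$ is uniform and independent of the rest.

Second, let $T$ consist of the values that $Y$ takes with probability above $2^{-w/2}$ for at least one fixed $\alpha$. Put $\Delta=2^{9\lambda}$. Then $|T|<q2^{w/2}\le2^{3w/4}=\Delta^j$ and $n\Delta j/q\le\eps$. Lemma~\ref{cond} gives
\[
\Pr[Y\in T]\le2^{w-8m_{i+1}}+\eps\le2\eps.
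\]
Hence $(\alpha,Y)$ is within $2\eps$ of a pair $(\alpha,Y')$ in which $Y'$ has min-entropy at least $w/2$ for each $\alpha$.

By the leftover hash lemma, $(\alpha,\sigma,U,M_UY')$ is within $2^{-w/8}\le\eps$ of uniform. The errors add up to $(4i+5)\eps$, which completes the induction.

Take $g=g^i$ for the largest $i$ with $8m_i\le l$. Then $i=O(\log n)$ and $l/9<m_i\le l/8$. For $X$ uniform on $A$, the mean of $\exc_{2^{l-m_i}}(A,g_\sigma)$ is exactly $2^l$ times the distance of $(\sigma,g_\sigma(X))$ from uniform. It is therefore at most $n2^{l-\lambda}$, and doubling the threshold can only decrease it. Each step adds $f$ seed bits. A bit of $g^{i+1}$ is either a bit of $g^i$ or a sum of products of bits of $g^i$ and $\Cond$. The recursion has depth $O(\log n)$ and uses space $O(\lambda)$ at each depth.\qed
\end{proof}

\begin{lemma}\label{hash}
There is an integer constant $c_1$ with the following property. For integers $\log n\le\lambda\le n$ and $1\le m\le n$ there is a family $h_\sigma\colon\bits^n\to\bits^m$ with seed length $c_1\lambda\log^2n$, whose output bits are computable in space $O(\lambda\log n)$, such that for $\Gamma=2^{23\log n}$,
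\[
\E_\sigma\exc_\Gamma(A,h_\sigma)\le2^{m-\lambda}\qquad\text{whenever }|A|\le2^m.
\]
\end{lemma}
\begin{proof}
Let $\lambda'=\lambda+8\log n$ and $l_0=m$. While $l_i\ge16\log n$, take the family of Lemma~\ref{step} for $l_i$ and $\lambda'$, with a fresh seed. If its output length is $m_i$, put $l_{i+1}=l_i-m_i+1\le0.9\,l_i$. The process stops after $J\le7\log n$ steps.

The first $i$ functions together output $m-l_i+i$ bits. We delete elements of $A$ so that each fibre of their concatenation keeps at most $2^{l_i}$ elements. For $i=0$ nothing has to be deleted. To pass from $i$ to $i+1$, fix the earlier seeds and apply Lemma~\ref{step} to each remaining fibre. On average this deletes at most
\[
2^{m-l_i+i}\cdot n2^{l_i-\lambda'}=n2^{m+i-\lambda'}
\]
elements. The sum over $i<J$ is at most $2^{m-\lambda}$.

At the end each fibre has at most $2^{16\log n}$ elements, and the output has at most $m+J$ bits. Pad or truncate it to $m$ bits. This merges at most $2^J$ fibres into one, so the resulting fibres have at most $\Gamma$ elements. The seeds have total length $O(\lambda\log^2n)$, and we pad them with unused bits.\qed
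\end{proof}

\subsection{Completion of the proof}\label{s:end}
We prove Theorem~\ref{thm}. Put
\[
\lambda=\delta+136\log n,\qquad d=\min\{k,\ c_1\lambda\log^2n\},\qquad N=2^{64\log n}.
\]
Let $F$ be the function of Theorem~\ref{one} with output length $d$. If $d<k$, then $\lambda\le n$, and we take $h$ from Lemma~\ref{hash} with $m=k-d$. Its seeds have length $d$. If $d=k$, let $h$ have empty output. In both cases $\Gamma=2^{23\log n}$. On input $(x,y)$ define
\[
a=F(x),\qquad b=F(y),\qquad u=(a,h_b(x)),\qquad v=(b,h_a(y)),
\]
and let
\[
E(x,y)=(u\oplus v,\ v)\in\bits^{2k}.
\]
Only $a$ and $b$ need to be stored, and the other bits are computed one at a time. The space is $O(s+d+\log^3n)$, which is within the bound in (a).

\paragraph{Surplus strings.}
Let $L\ge k$. For $b'\in\bits^d$, divide $B_L$ into \emph{cells} according to the value of $(F(x'),h_{b'}(x'))$. Call $x'\in B_L$ \emph{surplus for $(L,b')$} if its lexicographic rank in its cell exceeds $\Gamma N2^{L-k}$. We claim that
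\begin{equation}\label{surplus}
|\{(x',b')\mid x'\text{ is surplus for }(L,b')\}|\le N2^{L+d-\lambda}.
\end{equation}
If $d=k$, there are no surplus strings, by~\eqref{bal}. Otherwise each fibre of $F$ in $B_L$ has at most $N2^{L-d}$ elements, and so splits into $N2^{L-k}$ parts of size at most $2^{k-d}$. Delete from each part its excess over $\Gamma$ under $h_{b'}$. Every cell then keeps at most $\Gamma N2^{L-k}$ elements, so the number of surplus strings is at most the number of deletions. By Lemma~\ref{hash}, its mean over $b'$ is at most
\[
2^d\cdot N2^{L-k}\cdot2^{k-d-\lambda}=N2^{L-\lambda}.
\]
This proves~\eqref{surplus}.

\paragraph{Proof of (b) for $E$.}
Let $t\ge\max\{s,n\}$ and let $(x,y)$ satisfy~\eqref{hyp}. Write $L_1=\KS^s(x)$ and $L_2=\KS^s(y)$. Each description below starts with a self-delimiting code of $n,L_1,L_2$, which takes at most $7\log n$ bits. From these numbers, the sets $B_{L_i}$, the cells and the ranks are computable by exhaustive search in space $O(s+n)$. The decoders need not know $t$, since they simply run the programs supplied to them. There are finitely many decoders, and each uses space $O(t)$ on these descriptions. We choose $\mu$ large enough for $\U$ to simulate all of them.

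Suppose that $x$ is surplus for $(L_1,b)$. Then $(x,y)$ belongs to the set of pairs $(x',y')\in B_{L_1}\times B_{L_2}$ in which $x'$ is surplus for $(L_1,F(y'))$. By~\eqref{surplus} and~\eqref{bal}, this set has at most
\[
N2^{L_1+d-\lambda}\cdot N2^{L_2-d}=2^{L_1+L_2-\delta-8\log n}
\]
elements. Describing $(x,y)$ by its rank in this set gives $\KS^{\mu t}(x,y)\le L_1+L_2-\delta-\log n+O(1)$, contrary to~\eqref{hyp}. So $x$ is not surplus for $(L_1,b)$. By symmetry, $y$ is not surplus for $(L_2,a)$. Thus $x$ is determined by $(b,u)$ and a rank of $L_1-k+O(\log n)$ bits, and $y$ is determined by $(a,v)$ and a rank of $L_2-k+O(\log n)$ bits.

The string $E(x,y)$ determines $u$ and $v$, and hence their prefixes $a$ and $b$. Adding the two ranks, we obtain
\[
\KS^{\mu t}(x,y)\le\KS^t(E(x,y))+L_1+L_2-2k+O(\log n).
\]
Together with~\eqref{hyp}, this gives $\KS^t(E(x,y))>2k-\delta-O(\log n)$.

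For the strong property, describe $(x,y)$ by a space-$s$ program for $y$ of length $L_2$, a space-$t$ program for $u\oplus v$ given $y$, and the rank of $x$. The decoder computes $y$, then $b=F(y)$, and then $u\oplus v$. The first $d$ bits of $u\oplus v$ are $a\oplus b$, so it learns $a$. It then computes $v=(b,h_a(y))$, recovers $u$, and finds $x$ from its rank. Hence
\[
\KS^{\mu t}(x,y)\le L_2+\KS^t(u\oplus v\mid y)+L_1-k+O(\log n),
\]
and~\eqref{hyp} gives $\KS^t(u\oplus v\mid y)>k-\delta-O(\log n)$. The same decoding with an unconditional program for $u\oplus v$ bounds $\KS^t(u\oplus v)$. Exchanging the roles of $x$ and $y$ bounds $\KS^t(u\oplus v\mid x)$. Let $c$ be a positive integer that covers the four $O(\log n)$ terms. It does not depend on $t$.

\paragraph{Proof of (c).}
If $s<k$, put $\KExt=E$. If $s\ge k$, compute $E(x,y)$ and check whether it satisfies the four required inequalities with $t=s$ and the constant $c$. Only programs of length at most $2k$ have to be tried, so the check takes space $O(s)$. If all four hold, output $E(x,y)$. Otherwise output the string $Z(x,y)$ defined at~\eqref{diag}, which satisfies them. This gives (c) and preserves (a).

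It also preserves (b). Indeed, suppose that~\eqref{hyp} holds for some $t\ge\max\{s,n\}$. Then $E(x,y)$ satisfies the four inequalities for $\KS^t$, and therefore for $\KS^s\ge\KS^t$. So the check succeeds and $\KExt(x,y)=E(x,y)$. Theorem~\ref{thm} is proved.

\end{document}
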